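# Strong Separation of Learning Classes with One Function per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a class of computable functions can be learned with at most $n$ errors, in either the explanatory or the behaviorally correct sense. Case, Chen and Jain proved that it can be enlarged to a class which is learnable with $n+1$ errors but not with $n$. A simpler proof of the full, uniform form of their theorem is given. Each machine is defeated by a single function, which records when each diagonalization step finished. Membership in the resulting class is then tested by direct comparison with the data, and the class is learned by a two-case formula. No recursion theorem and no earlier hierarchy theorem is used. The same construction yields all the other strong separations in their paper.

## 1 Introduction

A learning machine reads the values $f(0),f(1),\ldots$ of a computable function and conjectures programs for it. It $\mathbf{Ex}^n$-identifies $f$ if it settles on one program with at most $n$ errors. It $\mathbf{Bc}^n$-identifies $f$ if all but finitely many of its conjectures have at most $n$ errors. Case and Smith (1983) showed that, under either criterion, each extra error makes more classes learnable.

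Case, Chen and Jain (1992), cited below as CCJ, showed that this gain never requires giving up a class that one can already learn. For $\mathbf{I}\in\{\mathbf{Ex},\mathbf{Bc}\}$ they proved the *strong separation*

$$(\forall \mathcal{D}\in\mathbf{I}^n)(\exists\mathcal{D}'\supset\mathcal{D})[\mathcal{D}'\in\mathbf{I}^{n+1}-\mathbf{I}^n]. \tag{1}$$

The $\mathbf{Bc}$ case answered a question of Chen (1981). Their main result (their Theorems 8 and 13) is a uniform version of (1): a single class $\mathcal{C}\notin\mathbf{I}^n$ can be added to the repertoire of every machine, with the extra error needed only on $\mathcal{C}$. We reprove these statements as Theorems 5 and 7.

Learnability is not preserved by unions (Barzdin (1974); Blum and Blum (1975)), so the hierarchy theorem alone does not give (1). One wants a witness $\mathcal{C}$ for which a machine can also notice that its input lies outside $\mathcal{C}$. For $\mathbf{Bc}$, CCJ build infinitely many interdependent programs against each machine, and take for $\mathcal{C}$ the functions that nearly agree with all the programs of one such family.

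We build one function against each machine, interval by interval. Each interval is at least as long as the search that produced it, so the division into intervals is decidable. Each nonzero value written is the endpoint of its interval, so any departure from the function is eventually noticed. If a search never ends, the function is zero on a last, infinite interval. The $\mathbf{Bc}^{n+1}$ learner now always guesses that the function is zero on the current interval, and computes the other intervals by running the construction. When the guess is wrong, it costs only the $n+1$ nonzero values of that interval.

Several ingredients are borrowed. The events we search for, namely a mind change or a prediction that can be contradicted, are those of Case and Smith (1983). In particular, the search for $n+1$ predicted zeros is the one CCJ adapt from that paper. Storing running times in function values goes back to the approximations to the halting problem of Blum and Blum (1975); see also Stephan and Zeugmann (2002). CCJ use a related device for their result on $\mathbf{Tex}$. Lemma 4 combines the switching strategy of CCJ with the folklore fact that a function of the form "halting time, or else 0" is a $\Pi^0_1$ singleton. The contribution here is to arrange the diagonalization so that these ingredients replace the families of programs and the invariants they must satisfy.

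In related later work, Jain, Kinber, Wiehagen and Zeugmann (2003) obtain union theorems and anomaly hierarchies for machines that refute what they cannot learn. Jain, Kötzing and Stephan (2012) ask which classes can be joined to every learnable class. The proof of CCJ is the simplest earlier proof of the uniform theorems known to us, and we compare ours with it at the end of Section 3.

## 2 Preliminaries

### 2.1 Notation

Let $N=\{0,1,2,\ldots\}$, and let $*$ be a symbol greater than every member of $N$. The length of a finite sequence $\sigma$ is $|\sigma|$. Juxtaposition means concatenation, and $0^r$ and $1^r$ are constant sequences of length $r$. For a binary word $u$, the sequence $t\cdot u$ is obtained by changing every 1 to $t$. We put $f[m]=(f(0),\ldots,f(m-1))$.

Fix an acceptable programming system $\varphi$ (Rogers (1967)). When an algorithm has parameters, "the program" for it means a $\varphi$-index computed from those parameters by the s-m-n theorem. A program $e$ *errs* on $f$ at $x$ if $\varphi_e(x)$ is undefined or differs from $f(x)$. We write $\varphi_e=^n f$ if there are at most $n$ such $x$, and $\varphi_e=^*f$ if there are finitely many.

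A *machine* is a total computable map from finite sequences to programs. Let $\mathbf{M}_0,\mathbf{M}_1,\ldots$ effectively list all *partial* computable maps of this kind, each infinitely often. Only the total ones will have to be defeated.

### 2.2 Criteria of Function Inference

Below, $f$ is total and computable, and $a\in N\cup\{*\}$.

**Definition 1** (Gold (1967); Barzdin (1974); Blum and Blum (1975); Case and Smith (1983))

(a) $f\in\mathbf{Ex}^a(\mathbf{M})$ iff there is an $e$ with $\varphi_e=^af$ such that $\mathbf{M}(f[m])=e$ for all sufficiently large $m$.

(b) $f\in\mathbf{Bc}^a(\mathbf{M})$ iff $\varphi_{\mathbf{M}(f[m])}=^af$ for all sufficiently large $m$.

A superscript 0 is omitted.

**Definition 2** (Case and Ngo Manguelle (1979)) $f\in\mathbf{Tex}(\mathbf{M})$ iff $f\in\mathbf{Ex}(\mathbf{M})$ and every $\varphi_{\mathbf{M}(f[m])}$ is total.

For each criterion $\mathbf{I}$, we write $\mathcal{C}\in\mathbf{I}$ when $\mathcal{C}\subseteq\mathbf{I}(\mathbf{M})$ for some machine $\mathbf{M}$.

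### 2.3 The Functions Built by a Search

A *search* is an algorithm $S$ which, given a nonempty finite sequence, either runs forever or returns a binary word. For $i\in N$, start with $\sigma=(i)$ and repeat the following. Run $S$ on $\sigma$. If it returns $u$ after $r\geq1$ steps, replace $\sigma$ by

$$\sigma\,(t\cdot u)\,0^r,\qquad\text{where } t=|\sigma|+|u|+r \text{ is the new length.} \tag{2}$$

If every call halts, let $f_i$ be the union of these sequences. If the call on $\sigma$ runs forever, let $f_i$ be $\sigma$ followed by zeros. In either case $f_i$ is total and computable, though we cannot in general tell which case holds. Put

$$\mathcal{C}_S=\{f_i\mid i\in N\}.$$

The *cuts* of $i$ are 0 and the successive lengths of $\sigma$. They divide $N$ into *cells*: the intervals $[s,t)$ between consecutive cuts and, if there is a last cut $s$, the infinite cell $[s,\infty)$, on which $f_i$ is zero.

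**Lemma 3** *Given $i$ and $t$, one can decide whether $t$ is a cut of $i$ and, if it is, compute $f_i[t]$.*

PROOF. The case $t=0$ is trivial. Otherwise follow the construction while $|\sigma|<t$, allowing each call $t$ steps. If a call needs more, then by (2) the next cut, if any, exceeds $t$, so $t$ is not a cut. If no call needs more, we reach $|\sigma|\geq t$ and check whether equality holds. ∎

Hence we can compute $c_i(x)$, the greatest cut not exceeding $x$, which is the first point of the cell of $x$. Also, let $g_i(x)$ be computed by looking for a cut $t>x$ and reading $f_i(x)$ from $f_i[t]$. Then $g_i$ is partial computable, uniformly in $i$, and

$$g_i \text{ agrees with } f_i \text{ on every finite cell.} \tag{3}$$

**Lemma 4** *From a search $S$ and machines $\mathbf{L}$ and $\mathbf{M}$, one can effectively find a machine $\mathbf{M}'$ such that, for every $f$ and all sufficiently large $m$,*

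$$\mathbf{M}'(f[m])=\begin{cases}\mathbf{L}(f[m])&\text{if } f\in\mathcal{C}_S;\\ \mathbf{M}(f[m])&\text{otherwise.}\end{cases}$$

PROOF. For $x,t\geq1$, the relation $f_i(x)=t$ is decidable in $i,x,t$. Indeed, by (2) it can hold only if $t$ is a cut greater than $x$, and then Lemma 3 supplies $f_i[t]$.

Let $\mathbf{M}'(f[0])=0$. On $f[m]$ with $m\geq1$, the machine $\mathbf{M}'$ puts $i=f(0)$ and tests whether

$$f(x)=t\iff f_i(x)=t\qquad\text{for all } x,t\in\{1,\ldots,m-1\}. \tag{4}$$

It outputs $\mathbf{L}(f[m])$ if so, and $\mathbf{M}(f[m])$ if not.

If $f\in\mathcal{C}_S$, then $f=f_i$ and (4) always holds. Otherwise $f(x)\neq f_i(x)$ for some $x\geq1$. One of these two values is a positive number $t$, and (4) fails for all $m>\max(x,t)$. ∎

## 3 Strong Separation

Changing finitely many conjectures does not affect $\mathbf{Ex}^a$- or $\mathbf{Bc}^a$-identification. By Lemma 4, each theorem of this section therefore needs only a search that defeats every machine at level $n$, and a machine $\mathbf{L}$ that learns $\mathcal{C}=\mathcal{C}_S$ at level $n+1$. We begin with $\mathbf{Ex}$.

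**Theorem 5** (CCJ, Theorem 8)

$$(\forall n)(\exists\mathcal{C})(\forall\mathbf{M})(\exists\mathbf{M}')\big[\mathcal{C}\notin\mathbf{Ex}^n\ \wedge\ \mathcal{C}\subseteq\mathbf{Ex}^{n+1}(\mathbf{M}')\ \wedge\ (\mathbf{Ex}^n(\mathbf{M})-\mathcal{C})\subseteq\mathbf{Ex}^n(\mathbf{M}')\big].$$

**Corollary 6** *For every $n$, each class in $\mathbf{Ex}^n$ has a proper superclass in $\mathbf{Ex}^{n+1}-\mathbf{Ex}^n$.*

For the corollary, take the union of the given class with $\mathcal{C}$. Thus a designer who accepts one more error can keep an existing learner as a subroutine and lose none of its targets.

PROOF OF THEOREM 5. Put $k=n+1$. On input $\sigma$, with $i=\sigma(0)$ and $s=|\sigma|$, the search $S$ dovetails two tasks and stops at the first success.

(a) Find $b$ such that $\mathbf{M}_i(\sigma0^b)$ and $\mathbf{M}_i(\sigma)$ are defined and different. Return $0^b$.

(b) Find $b<k$ such that $\varphi_{\mathbf{M}_i(\sigma)}(s+b)=0$. Return $1^{b+1}$.

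Suppose $\mathbf{M}_i$ is total and converges on $f_i$ to $e$. We show that $e$ has at least $k$ errors, so that $\mathcal{C}_S\notin\mathbf{Ex}^n$.

*Case 1: All cells are finite.* Let $s\geq 1$ be a cut beyond the last mind change. The call on $f_i[s]$ cannot end by (a), since the mind change it found would then occur on $f_i$. So it ends by (b), and $\varphi_e(s+b)=0\neq f_i(s+b)$. Thus $e$ errs in all but finitely many cells.

*Case 2: There is an infinite cell $[s,\infty)$.* Then $f_i$ is zero from $s$ on, and both tasks fail on $f_i[s]$. The failure of (a) gives $e=\mathbf{M}_i(f_i[s])$. The failure of (b) then says that $e$ errs at $s+b$ for every $b<k$.

It remains to learn $\mathcal{C}_S$. Once it has read $i=f(0)$, let $\mathbf{L}$ always output the program for

$$x\mapsto\begin{cases}g_i(x)&\text{if } x-c_i(x)<k;\\0&\text{otherwise.}\end{cases} \tag{5}$$

In every cell, $f_i$ is zero beyond the first $k$ points. By (3), this program can therefore err on $f_i$ only at the first $k$ points of the infinite cell. Hence $\mathcal{C}_S\subseteq\mathbf{Ex}^{n+1}(\mathbf{L})$, and Lemma 4 gives $\mathbf{M}'$. ∎

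Next comes the result that settled Chen's question.

**Theorem 7** (CCJ, Theorem 13)

$$(\forall n)(\exists\mathcal{C})(\forall\mathbf{M})(\exists\mathbf{M}')\big[\mathcal{C}\notin\mathbf{Bc}^n\ \wedge\ \mathcal{C}\subseteq\mathbf{Bc}^{n+1}(\mathbf{M}')\ \wedge\ (\mathbf{Bc}^n(\mathbf{M})-\mathcal{C})\subseteq\mathbf{Bc}^n(\mathbf{M}')\big].$$

**Corollary 8** *For every $n$, each class in $\mathbf{Bc}^n$ has a proper superclass in $\mathbf{Bc}^{n+1}-\mathbf{Bc}^n$.*

The corollary again follows by taking a union. The added learner needs very little information: it uses only $f(0)$ and the number of values read so far.

PROOF OF THEOREM 7. On input $\sigma$, with $i=\sigma(0)$ and $s=|\sigma|$, the search $S$ looks, by dovetailing, for $m$ and $y$ with $s\leq m\leq y$ such that the program $\mathbf{M}_i(\sigma0^{m-s})$ outputs 0 at each of $y,\ldots,y+n$. It then returns $0^{y-s}1^{n+1}$.

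On $f[m]$ with $m\geq 1$ and $f(0)=i$, let $\mathbf{L}$ output the program for

$$h_{i,m}(x)=\begin{cases}0&\text{if } c_i(x)=c_i(m);\\ g_i(x)&\text{otherwise.}\end{cases} \tag{6}$$

We check that $f_i\in\mathbf{Bc}^{n+1}(\mathbf{L})$ for every $i$, and that $f_i\notin\mathbf{Bc}^n(\mathbf{M}_i)$ whenever $\mathbf{M}_i$ is total.

*Case 1: All cells are finite.* Then $g_i=f_i$. So $h_{i,m}$ differs from $f_i$ only where $f_i$ is nonzero in the cell of $m$, and there are at most $n+1$ such points.

For each cut $s\geq1$, the call on $f_i[s]$ finds some $m$ and $y$. Since $m\leq y$, we have $f_i[s]0^{m-s}=f_i[m]$. So $\mathbf{M}_i(f_i[m])$ outputs 0 at $y,\ldots,y+n$, where $f_i$ is nonzero. As $m\geq s$, the machine $\mathbf{M}_i$ makes arbitrarily late conjectures with more than $n$ errors.

*Case 2: There is an infinite cell $[s,\infty)$.* Since $f_i$ is zero on this cell, (3) gives $h_{i,m}=f_i$ for every $m\geq s$.

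If some $\mathbf{M}_i(f_i[m])$ with $m\geq s$ had only finitely many errors, it would output 0 at $n+1$ consecutive points beyond $m$. The call on $f_i[s]$ would then halt, which it does not. So all these conjectures have infinitely many errors.

Thus $\mathcal{C}_S\notin\mathbf{Bc}^n$ and $\mathcal{C}_S\subseteq\mathbf{Bc}^{n+1}(\mathbf{L})$. Lemma 4 gives $\mathbf{M}'$. ∎

We can now say what has been saved. The original proof of Theorem 7 has three components that are absent here.

1. It builds an infinite family of programs simultaneously, using the operator recursion theorem of Case (1974). Each stage starts a new program and extends it during the search. If the search succeeds, that program is completed up to a bound and made to follow the main one. Here the construction handles one finite sequence, and the conjectures are defined afterwards by (6).
2. It establishes invariants on the totality and the nested domains of those programs, so that the learner can select a usable one. Here no selection is needed.
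3. It enlarges the witness class by a condition of approximate agreement with the whole family, and tests membership by counting disagreements with each program. Here the class consists of the diagonal functions alone, and (4) tests equality.

The original proof of Theorem 5 is the shorter of the two, and the saving there is smaller. Its infinite family of completions and its counting argument disappear, and it no longer needs a construction and switching machine of its own.

## 4 Further Results on Strong Separation

The other strong separations of CCJ follow by changing the search. They state the $\mathbf{Ex}$ case of the next theorem without a detailed proof (their Theorem 10). The $\mathbf{Bc}$ case implies their Proposition 15.

**Theorem 9** *Let $\mathbf{I}\in\{\mathbf{Ex},\mathbf{Bc}\}$. There is a class $\mathcal{C}\notin\bigcup_n\mathbf{I}^n$ such that, for every $\mathbf{M}$, some $\mathbf{M}'$ satisfies $\mathcal{C}\subseteq\mathbf{I}^*(\mathbf{M}')$ and, for all $n$, $(\mathbf{I}^n(\mathbf{M})-\mathcal{C})\subseteq\mathbf{I}^n(\mathbf{M}')$.*

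PROOF. In the search and the learner for Theorem 5 or Theorem 7, respectively, replace $n$ by the first input value $i$. Then $f_i\in\mathbf{I}^{i+1}(\mathbf{L})$, while $f_i\notin\mathbf{I}^i(\mathbf{M}_i)$ for total $\mathbf{M}_i$. Every machine has arbitrarily large indices, so $\mathcal{C}_S$ lies in no $\mathbf{I}^n$. Apply Lemma 4. ∎

The last two results share a learner $\mathbf{L}_0$. On $f[m+1]$ it computes $i=f(0)$ and $s=c_i(m)$. It outputs the program for $h_{i,s}$ if $f(s)=0$, and the program for $g_i$ otherwise. For any search, if $f_i$ has an infinite cell $[s,\infty)$, then $\mathbf{L}_0$ converges on $f_i$ to the program for $h_{i,s}=f_i$. So its success needs checking only when all cells are finite.

**Theorem 10** (CCJ, Theorem 12, stated there without a detailed proof) *Each class in $\mathbf{Ex}^*$ has a superclass in $\mathbf{Bc}-\mathbf{Ex}^*$.*

PROOF. Use the search of Theorem 5 with $k=*$. Both cases of that proof now give infinitely many errors, so $\mathcal{C}_S\notin\mathbf{Ex}^*$.

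With this search, if $f_i$ is zero at the first point of a cell, it is zero throughout that cell. When all cells are finite, it follows that every $\mathbf{L}_0(f_i[m+1])$ computes $f_i$. Hence $\mathcal{C}_S\subseteq\mathbf{Bc}(\mathbf{L}_0)$.

Now let $\mathcal{D}\in\mathbf{Ex}^*$. Patching each conjecture with the data already read turns its learner into a $\mathbf{Bc}$ learner $\mathbf{M}$ for $\mathcal{D}$. (This observation is Steel's; see Case and Smith (1983).) Lemma 4 gives $\mathcal{D}\cup\mathcal{C}_S\in\mathbf{Bc}$. ∎

**Theorem 11** (CCJ, Theorem 17) *There is a class $\mathcal{C}\notin\mathbf{Tex}$ such that, for every $\mathbf{M}$, some $\mathbf{M}'$ satisfies $\mathcal{C}\cup\mathbf{Tex}(\mathbf{M})\subseteq\mathbf{Ex}(\mathbf{M}')$.*

PROOF. On $\sigma$ with $\sigma(0)=i$, let $S$ compute $v=\varphi_{\mathbf{M}_i(\sigma)}(|\sigma|)$ and return the word consisting of a 1 followed by $v$ zeros. By (2), the value then written at $|\sigma|$ exceeds $v$.

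Let $\mathbf{M}_i$ be total. If all cells are finite, then $\mathbf{M}_i(f_i[s])$ errs at $s$ for every cut $s\geq1$. If there is a last cut $s$, then $\mathbf{M}_i(f_i[s])$ diverges at $s$. In both cases $f_i\notin\mathbf{Tex}(\mathbf{M}_i)$.

For any $i$ whose cells are all finite, $f_i$ is nonzero at every positive cut, so $\mathbf{L}_0$ converges to the program for $g_i=f_i$. Hence $\mathcal{C}_S\subseteq\mathbf{Ex}(\mathbf{L}_0)$, and Lemma 4 gives $\mathbf{M}'$. ∎
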